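# Greedy Marks the PSPACE Threshold in Worst-Case Adaptive Coverage: ln |U| for Set Cover under Quasi-Polynomial Reductions, and 1 − 1/e with a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive coverage in the worst case. Each item covers a subset of a universe $U$ that depends on its state, the state is observed only after selection, and every combination of states is possible. With unit costs, the greedy policy covers $U$ within a factor $1+\ln|U|$ of the optimal adaptive cost, and under a budget it attains a fraction $1-1/e$ of the optimal adaptive coverage. We prove that both problems become PSPACE-hard just beyond these factors. Approximating the covering cost within $(1-\varepsilon)\ln|U|$ is PSPACE-hard under deterministic quasi-polynomial reductions, on instances with quasi-polynomially many items and states. Approximating the budgeted optimum within $1-1/e+\varepsilon$ is PSPACE-hard under polynomial reductions, with a number of states depending only on $\varepsilon$. At the greedy factors, both gap problems are in coNP. Consequently, unless $\mathrm{PSPACE}=\Sigma_2^p$, deterministic policies of polynomial circuit size cannot guarantee any constant above $1-1/e$, however much time is spent designing them.

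## 1 Introduction

Suppose we deploy sensors one at a time and learn the region covered by a sensor only once it is in place. We may want to cover as much as possible with a given number of sensors, or to cover everything with as few as possible. If the guarantee must hold for all outcomes, the best plan is a decision tree, possibly of exponential size.

Cuong and Xu [1] treat such problems as *worst-case adaptive optimization* of pointwise submodular utilities, and they analyze greedy policies. For unit costs, greedy has the same guarantees as in the non-adaptive case: $1-1/e$ under a budget [2, 4] and $1+\ln|U|$ for covering [5]. Improving these guarantees is NP-hard [7, 8].

Those hardness results use a single state, so they say nothing about adaptivity. Their instances can be solved with a satisfiability oracle, and an optimal solution is a short list. Cuong and Xu argue that the adaptive problem is harder, because a policy faces exponentially many realizations and cannot undo a selection. This raises a question that NP-hardness leaves open: with an exact solver, or with unlimited offline planning, can we obtain a usable policy that is substantially better than greedy?

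We show that in general we cannot, under standard complexity assumptions. For explicit set systems with unit costs, the budgeted gap problem is in coNP at the factor $1-1/e$ and PSPACE-complete at every larger constant. If the policy may spend $\beta\ge1$ times the budget, the same transition occurs at $1-e^{-\beta}$. For covering, every constant factor is PSPACE-hard under polynomial reductions, and $(1-\varepsilon)\ln|U|$ is PSPACE-hard under quasi-polynomial reductions.

The main difficulty is that a coverage problem enforces no rules of play. A policy may select items in any order, try several alternatives, and act on invented observations. To reach the greedy factors, a reduction must show that none of this gives a noticeable advantage over covering with independent random sets.

## 2 Worst-case Adaptive Coverage

An instance consists of finite sets $\mathcal X$ of items, $\mathcal Y$ of states and $U$ of points, together with an explicitly listed set $R_{x,y}\subseteq U$ for each item $x$ and state $y$. A *realization* is any function $h:\mathcal X\to\mathcal Y$. The utility is
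$$f(S,h)=\Big|\bigcup_{x\in S}R_{x,h(x)}\Big|.$$
Every item costs one. Policies are deterministic and choose each item using the states observed so far. Write $x_h^\pi$ for the set selected by a policy $\pi$ under $h$, and let $f_{\rm worst}(\pi)=\min_h f(x_h^\pi,h)$. We consider
$$\mathrm{OPT}(K)=\max\{f_{\rm worst}(\pi): |x^\pi_h|\le K\text{ for all }h\},\qquad \mathrm{COV}=\min\{K:\mathrm{OPT}(K)=|U|\}.$$
For the covering problem we consider only instances in which COV is finite.

This is the adaptive coverage model of [1]. Its utility is pointwise monotone, pointwise submodular and minimally dependent, and its cost is modular. Our lower bounds therefore apply to both the modular and the cost-sensitive settings of that paper.

## 3 Budgeted Setting

We first recall the greedy guarantee and then state the matching hardness result. All proofs are in the supplementary material.

### 3.1 The Greedy Policy

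The greedy policy repeatedly selects an item whose smallest possible gain in coverage is largest. The following guarantee is known [2, 4].

**Proposition 1.** *If $\mathrm{OPT}(K)\ge\nu$, then under every realization the first $t$ greedy selections cover at least $(1-e^{-t/K})\nu$ points.*

### 3.2 Theoretical Results

Fix rationals $\beta\ge1$ and $0<\alpha\le1$. In the promise problem $\mathrm{Gap}(\beta,\alpha)$ we are given an instance and integers $K,\nu$. We must accept if $\mathrm{OPT}(K)\ge\nu$ and reject if $\mathrm{OPT}(\lceil\beta K\rceil)<\alpha\nu$.

**Theorem 1.**

*(a) If $\alpha\le1-e^{-\beta}$, then $\mathrm{Gap}(\beta,\alpha)$ is in coNP.*

*(b) If $\alpha>1-e^{-\beta}$, then $\mathrm{Gap}(\beta,\alpha)$ is PSPACE-complete under deterministic polynomial-time reductions. This holds even when $\nu=|U|$ and $|\mathcal Y|$ is a constant depending only on $\alpha$ and $\beta$.*

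The case $\beta=1$ gives the threshold $1-1/e$. The case $\beta=2$ is the half-budget comparison used in [1], whose threshold for unit costs is thus $1-e^{-2}$.

### 3.3 Outline of the Reduction

The policy defends a quantified Boolean formula in a long debate. Each round corresponds to a block of items. The selections in a block encode the transcript so far, and their states encode an adversary's challenge. Four ingredients make this work.

**Coverage rewards only long chains.** The universe is divided into gadgets. Within a gadget, an item names a history of earlier selections and states, and it avoids the points that this history would have covered. Without a long chain of items naming one another correctly, coverage is essentially no better than that of independent sets.

**The debate is insensitive to order.** Challenges accumulate in a tree of game positions. If the formula is false, any valid transcript records the adversary's challenge in only a small fraction of its rounds.

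**The adversary decodes online.** An item does not determine a transcript. The adversary therefore responds to each transcript as soon as enough selected items agree with it.

**Incoherent answers cover the gadget.** A transcript cannot afford to record every observed state, so it records only sets of answer symbols. The policy must not be allowed to inflate these sets, but the adversary could make them large. We arrange that a genuinely large set covers all affected gadgets, while falsely claiming one covers almost nothing. This gives full coverage with unit costs.

## 4 Minimum-Cost Setting

The reduction tolerates a budget multiplier $\beta$ that grows with the instance. This gives the threshold for covering.

**Theorem 2.** *Consider the problem of accepting when $\mathrm{COV}\le K$ and rejecting when $\mathrm{COV}>K'$.*

*(a) For $K'=1+K\ln|U|$, it is in coNP.*

*(b) For $K'=\beta K$ with any constant $\beta\ge1$, it is PSPACE-hard under deterministic polynomial-time reductions, with a number of states depending only on $\beta$.*

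*(c) For $K'=(1-\varepsilon)K\ln|U|$ with any constant $0<\varepsilon<1$, it is PSPACE-hard under deterministic reductions running in time $2^{\operatorname{polylog}n}$ on inputs of length $n$. The instances have at most $2^{\operatorname{polylog}|U|}$ items and states.*

Parts (a) and (c) have the same leading constant. They place an exponential set of realizations in sharp contrast with an explicit list of realizations, for which an optimal policy tree has polynomial size and the problem lies in NP.

## 5 Applications to the Size of Policies

A circuit *computes* a policy if it maps the observations so far to the next item or to a stop symbol. The circuit may depend arbitrarily on the instance. It can therefore represent a policy obtained by any amount of offline search or training.

**Theorem 3.**

*(a) Fix $\alpha>1-1/e$. Suppose that for every instance and budget $K$, some feasible policy of polynomial circuit size has worst-case utility at least $\alpha\,\mathrm{OPT}(K)$. Then $\mathrm{PSPACE}=\Sigma_2^p$. If the circuits may use $\Sigma_i^p$ oracle gates, then $\mathrm{PSPACE}=\Sigma_{i+2}^p$.*

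*(b) Fix $0<\varepsilon<1$. Suppose that for every instance with $|U|$ sufficiently large, some policy of quasi-polynomial circuit size always covers $U$ with at most $(1-\varepsilon)\ln|U|\cdot\mathrm{COV}$ items. Then $\mathrm{PSPACE}\subseteq\Sigma_2\text{-}\mathrm{TIME}(2^{\operatorname{polylog}n})$.*

With a single state, optimal policies always have small circuits. The obstruction in Theorem 3 is thus caused by adaptivity.

## 6 Related Work

Guillory and Bilmes [3] introduced interactive submodular set cover, and Golovin and Krause [6] developed adaptive submodularity. Cuong et al. [2] and Cuong and Xu [1] studied worst-case maximization. Tang [4] showed that greedy can fail when the realizations are restricted, and introduced worst-case submodularity, which holds in our model. Yuan and Tang [5] proved the logarithmic covering guarantee under that condition. To our knowledge, the strongest previous hardness results for our two problems were inherited from the non-adaptive results of Feige [7] and of Dinur and Steurer [8].

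Condon et al. [9, 10] proved PSPACE-hardness of approximation using probabilistically checkable debates. Papadimitriou et al. [13] applied this theory to online stochastic matching, where the arrival order is prescribed and the gap is a small constant. Hirahara and Ohsaka [14] obtained an optimal PSPACE-hardness factor for set cover reconfiguration, a different problem with no hidden states. Our accumulating tree of positions is related to the interactive coding of Braverman and Rao [12] and to its use in debates by Drucker [11].

Our gadgets play the role of Feige's partition systems [7]. The decoders in Section C are a form of the list-decodable proof systems of Moshkovitz and Raz [17] and Dinur and Harsha [18]. Their analysis follows ideas of Feige and Kilian [19] and Dinur and Goldenberg [20], together with standard low-degree testing. We prove the exact form that we need and do not claim these testing techniques as new.

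## 7 Conclusion

For worst-case adaptive coverage with unit costs, the greedy factors separate gap problems in coNP from PSPACE-hard ones. We proved this under polynomial reductions for budgeted coverage and under quasi-polynomial reductions for set cover. We leave open a polynomial reduction for the logarithmic factor, the threshold for two states, and the case of randomized policies facing a realization fixed in advance.

---

# Supplementary Material

Section A contains the short proofs. Sections B and C develop tools, with notation local to each. Section D gives the reduction, and Section E chooses its parameters.

## A Proofs of Proposition 1, the Upper Bounds, and Theorem 3

**Proposition 1.** Suppose the observations so far cover $v<\nu$ points. Extend them to a realization by giving each unselected item a state of smallest current gain. Under this realization, an optimal policy covers at least $\nu$ points with at most $K$ items. One of those items has current gain at least $(\nu-v)/K$, and this is its smallest possible gain. Each greedy step therefore multiplies the deficit by at most $1-1/K$. □

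**Upper bounds.** For Theorem 1(a), a certificate for rejection is a realization on which $\lceil\beta K\rceil$ greedy steps cover fewer than $\alpha\nu$ points. Every negative instance has one, and by Proposition 1 no positive instance does. For Theorem 2(a), use a realization on which $\lfloor K\ln|U|\rfloor+1$ greedy steps fail to cover $U$. Both optima can be computed in polynomial space by depth-first evaluation of the game tree. □

**Theorem 3.** For (a), we may assume that $\alpha$ is rational. Apply Theorem 1(b) with $\beta=1$. Under the hypothesis, an instance is positive exactly when there exists a small circuit that, for every realization, covers at least $\alpha|U|$ points within the budget. This is a $\Sigma_2^p$ statement, or a $\Sigma_{i+2}^p$ statement if oracle gates are allowed. Part (b) follows in the same way from Theorem 2(c). □

## B Two Elementary Lemmas

The first lemma is a form of the Johnson bound.

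**Lemma B.1.** *Let the sets $(F_i)_{i\in I}$ have average size at most $C$. Put $E=\lceil2C/\gamma\rceil$ and let $\rho\le\gamma/E$. Consider a family of functions on $I$, any two of which agree on at most a fraction $\rho$ of $I$. If each function takes a value in $F_i$ for at least a fraction $\gamma$ of the indices $i$, then the family has fewer than $E$ members.*

*Proof.* By inclusion–exclusion, $E$ members would force the average size of $F_i$ to be at least $E\gamma-\binom E2\rho>E\gamma/2\ge C$. □

Next, consider a rooted tree whose leaves all have depth $N$. Independently *mark* each node of depth $d\ge1$ with probability $1/(N-d+1)$. A node *fires* if it is marked and none of its proper ancestors is. Exactly one node fires on each root-to-leaf path, and its depth is uniform in $[N]=\{1,\dots,N\}$.

**Lemma B.2.** *Suppose each of $m$ nodes has at most $k\le N-2$ proper ancestors among these nodes. Then none of them fires with probability at least $(1-1/(N-k))^m$.*

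*Proof.* Order the nodes by nondecreasing depth. Let $u$ be one of them, of depth $d$, and let $\mathcal E$ be the event that no earlier node fires. Fix a root-to-leaf path through $u$, and let $J$ be the depth of its firing node.

The earlier nodes on this path are ancestors of $u$, so they exclude at most $k$ values of $J$. An earlier node off the path branches from it at some depth $d'<d$. It fires exactly when $J>d'$ and a certain event concerning only marks off the path occurs. Those marks are independent of $J$.

It follows that $\Pr[\mathcal E\mid J=j]\ge\Pr[\mathcal E\mid J=d]$ for every value $j$ that is not excluded. Hence $\Pr[u\text{ fires}\mid\mathcal E]\le1/(N-k)$. Multiplying over the nodes proves the lemma. □

## C Decoders

Let $\mathcal W\subseteq\Gamma^Q$ be a set of words. A *decoder* for $\mathcal W$ has a set of *views*, each with a set of *labels* and the same number of *ports*. Each port has an *address*, and each address has a *query* in $Q$. Every query belongs to equally many ports. A label of a view shows a *key* at each of its ports, and each key has a *value* in $\Gamma$.

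The decoder has error $\delta$ and list size $L$ if it satisfies the following two conditions.

- **Completeness.** For every $w\in\mathcal W$, the views can be labeled so that the key at each port depends only on its address and has value $w(q)$, where $q$ is the query.
- **Soundness.** Fix any distribution on the labels of each view. Choose a uniform port, then a uniform port with the same address, and draw their labels independently. There is a list $\mathcal L\subseteq\mathcal W$ of size at most $L$, depending only on the distributions, such that
$$\Pr\big[\text{the keys are equal and their value is not in }\{w(q):w\in\mathcal L\}\big]\le\delta.$$

**Lemma C.1.** *Let $|Q|$ and $|\Gamma|$ be powers of two. Let $\mathcal W$ be nonempty, have relative distance at least $1/2$, and be recognized by a given circuit of size at most $S$. For $0<\delta<1/2$, a decoder with error $\delta$ and list size $L(\delta)=\delta^{-O(1)}$ can be constructed deterministically in either of the following regimes.*

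*(a) If $\delta$ and $\Gamma$ are constant, the time is polynomial in $S$. The number of keys and the numbers of ports and labels per view are bounded by constants.*

*(b) If $1/\delta$ and $\log|\Gamma|$ are $\operatorname{polylog}S$, the time is $2^{\operatorname{polylog}S}$. There are $S^{O(\log\log S)}$ views with $\operatorname{polylog}S$ ports each. Labels and keys have $\operatorname{polylog}S$ bits.*

*The key set and the numbers of views and ports depend only on $S$, $|Q|$, $\Gamma$ and $\delta$. The list size depends only on $\delta$.*

### C.1 Preliminaries

We use Dinur's assignment tester [15, Section 9]. In polynomial time, it converts a Boolean circuit into constraints of constant arity on the input bits and on auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. Every assignment whose input has relative distance $\Delta$ from the accepted inputs violates at least a fraction $c_0\Delta$ of the constraints, where $c_0>0$ is absolute.

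Apply this to the circuit for $\mathcal W$. Repeat the constraints almost equally often, so that their number is a power of two that is at least $S$ and depends only on $S$. This loses at most a factor two in $c_0$.

Introduce a $\Gamma$-valued variable for each $q\in Q$. For each constraint and each $q$, form a *test* that checks the constraint and checks that variable $q$ agrees with the input bits encoding symbol $q$. Regard all variables as $\Gamma$-valued, reading only the first bit of the Boolean ones. After padding with repeated variables, every test has the same even number $k=O(\log|\Gamma|)$ of positions, and the following properties hold.

- **(T1)** Every word of $\mathcal W$ extends to an assignment passing all tests.
- **(T2)** An assignment failing at most a fraction $\eta$ of the tests is, on $Q$, within distance $k\eta$ of $\mathcal W$.
- **(T3)** Each test contains exactly one variable of $Q$, which occupies half its positions. For a uniform test this variable is uniform.

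For (T2), it suffices to take $k\ge1+2\log_2|\Gamma|/c_0$.

We also use Bessel's inequality. If $\xi$ is a random vector with $\|\xi\|\le1$ and $W_1,W_2,\dots$ are pairwise independent, then
$$\sum_i\mathbb E\big\|\mathbb E[\xi\mid W_i]-\mathbb E\xi\big\|^2\le1.\tag{C.1}$$
Indeed, the centered conditional expectations are projections of $\xi$ onto mutually orthogonal subspaces. In both parts below, put $\theta=\delta/6$.

### C.2 Proof of Part (a)

Let $\eta=\theta/k$, and choose $r$ so that $4k/(\eta r)+1/r\le\theta$. Let $R$ be a sufficiently large multiple of $r$. Here $o(1)$ denotes a quantity tending to zero as $R\to\infty$, uniformly over the tests and label distributions.

A view is a list of $R$ tests. A label gives a passing tuple of values for each test. A port consists of $r$ distinct indices of $[R]$, in order, and a position in each corresponding test. The last position must hold a variable of $Q$. The address is the list of these $r$ variables, and the key is the list of their values. The query and the value are the respective last entries. Completeness and uniformity of queries follow from (T1) and (T3).

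For soundness, form a *sample* as follows. Draw a uniform view and its label, permute the $R$ coordinates uniformly, and choose a uniform position in each test. Write $t_i$ for the tests, $\psi_i$ for their tuples, $X_i$ for the chosen variables and $Y_i$ for their values. The coordinates are exchangeable, and the pairs $(t_i,X_i)$ are independent and identically distributed.

Draw a second sample independently, conditioned on having the same $X_{\le r}$. Let $\mathcal A$ be the event that the samples have the same $Y_{\le r}$. Conditioning on $X_r\in Q$, an event of probability $1/2$, gives the soundness experiment. It therefore suffices to bound the unconditioned error by $3\theta$.

**Step 1: A local assignment.** For $j\le l\le r$, let $P_{j,l}$ be the random vector with entries
$$P_{j,l}(a)=\Pr[Y_{\le j}=a\mid X_{\le l}].$$
Apply (C.1), conditionally on $X_{\le j}$, to disjoint groups of $l-j$ other variables. Exchangeability gives
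$$\mathbb E\|P_{j,l}-P_{j,j}\|^2=o(1).\tag{C.2}$$
By telescoping, some $0\le j<r$ satisfies $\mathbb E\|P_{j,j}\|^2-\mathbb E\|P_{j+1,j+1}\|^2\le1/r$. Fix this $j$.

Define an assignment $g_{x,a}$ by letting $g_{x,a}(x')$ be a value $y$ that maximizes
$$\Pr[Y_{\le j+1}=(a,y)\mid X_{\le j+1}=(x,x')].$$
Write $g=g_{X_{\le j},Y_{\le j}}$. Nonnegative numbers $p_y$ with sum $p$ satisfy $p(p-\max_yp_y)\le p^2-\sum_yp_y^2$. Thus
$$\mathbb E\big[P_{j,j+1}(Y_{\le j})\mathbf 1\{Y_{j+1}\ne g(X_{j+1})\}\big]\le\mathbb E\|P_{j,j+1}\|^2-\mathbb E\|P_{j+1,j+1}\|^2\le\frac1r+o(1).$$
On the left, use (C.2) to replace $P_{j,j+1}$ by $P_{j,j}$. Use exchangeability to replace the index $j+1$ by any $i>j$, and then use (C.2) to replace $P_{j,j}$ by $P_{j,r}$. Given the first sample, $\mathcal A$ has probability at most $P_{j,r}(Y_{\le j})$. We obtain
$$\Pr[\mathcal A,\ Y_i\ne g(X_i)]\le1/r+o(1)\qquad(i>j).\tag{C.3}$$

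For $i>r$, the position chosen in $t_i$ is independent of $(\mathcal A,g,t_i,\psi_i)$. Hence $\Pr[\mathcal A,\ \psi_i\ne g|_{t_i}]\le k/r+o(1)$. Say that an assignment *explains* a sample if it gives the tuple $\psi_i$ for all but a fraction $\eta/2$ of the indices. By Markov's inequality,
$$\Pr[\mathcal A,\ g\text{ fails to explain at least one of the two samples}]\le4k/(\eta r)+o(1).\tag{C.4}$$

**Step 2: A word for each sample.** Consider all assignments $g_{X_J,a}$, where $J$ is a list of $j$ distinct indices and $a\in\Gamma^j$. Call a sample *typical* if its tests estimate the following quantities within $\eta/2$: the fraction of all tests failed by each such assignment, and the fraction of all tests on which each pair of them differs.

For fixed $J,J',a,a'$, condition on $X_J$ and $X_{J'}$. At least $R-2r$ tests remain independent and uniform. Hoeffding's inequality and a union bound over at most $(R|\Gamma|)^{2r}$ choices show that a sample is typical with probability $1-o(1)$.

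If one of these assignments explains a typical sample, it fails at most a fraction $\eta$ of all tests. By (T2), it is within $\theta$ of a word of $\mathcal W$. Two explaining assignments differ on at most a fraction $3\eta/2\le\theta$ of all tests, and hence of $Q$ by (T3). Their words are within $3\theta<1/2$ of each other, so they coincide. Call this word, when it exists, the *word of the sample*. It is unchanged by permuting the coordinates.

**Step 3: A global list.** Let $\mathcal L$ consist of the words that occur as the word of a sample with probability at least $\theta$. Then $|\mathcal L|\le1/\theta$. Let $\xi$ be the unit vector indexed by the word of the sample if that word exists and is outside $\mathcal L$, and let $\xi=0$ otherwise. By (C.1) and exchangeability, the two samples have the same word outside $\mathcal L$ with probability
$$\mathbb E\|\mathbb E[\xi\mid X_{\le r}]\|^2\le\|\mathbb E\xi\|^2+r/R\le\theta+o(1).\tag{C.5}$$

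Finally, let $B(x,a)\subseteq Q$ be the set on which $g_{x,a}$ differs from the word within distance $\theta$ of it. If there is no such word, let $B(x,a)$ be empty. Then
$$\Pr[X_r\in B(X_{\le j},Y_{\le j})]=\mathbb E\sum_aP_{j,r}(a)\mathbf 1\{X_r\in B(X_{\le j},a)\}\le\theta/2+o(1).\tag{C.6}$$
The inequality follows by replacing $P_{j,r}$ with $P_{j,j}$ and using the independence of $X_r$ and $X_{\le j}$.

Suppose $\mathcal A$ holds, $X_r\in Q$, and both samples are typical. Outside the events bounded in (C.3) with $i=r$ and in (C.4)–(C.6), we have $Y_r=w(X_r)$ for some $w\in\mathcal L$. The total error is at most $5\theta/2+o(1)\le3\theta$. □

### C.3 Proof of Part (b)

We use the low-degree test of Arora and Sudan [16] in the following form. There is an absolute constant $c$ such that the following holds whenever $|\mathbb F|\ge(2m/\gamma)^c$. Let $F:\mathbb F^m\to\mathbb F$, and let a table assign a univariate polynomial of degree at most $m$ to each line. If the table agrees with $F$ at a uniform point of a uniform line with probability at least $\gamma$, then $F$ agrees with a polynomial of total degree at most $m$ on at least a fraction $\gamma_1=(\gamma/2)^c$ of the points.

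We need its standard list form. Let $\mathcal P(F)$ consist of the polynomials of degree at most $m$ that agree with $F$ on at least a fraction $\gamma_1/2$ of the points. When $|\mathbb F|$ exceeds a suitable polynomial in $m/\gamma$, Lemma B.1 gives $|\mathcal P(F)|\le4/\gamma_1$, and every table satisfies
$$\Pr\big[\text{table value at }x=F(x)\notin\{P(x):P\in\mathcal P(F)\}\big]\le\gamma.\tag{C.7}$$
To see this, replace $F(x)$ by an independent uniform value wherever it agrees with a member of $\mathcal P(F)$. A fixed polynomial matches at least $t=\gamma_1|\mathbb F|^m/2$ new values with probability at most $(2e/(\gamma_1|\mathbb F|))^t\le2^{-t}$. There are at most $|\mathbb F|^{(m+1)^m}<2^t$ polynomials. Some modified function therefore has agreement below $\gamma_1$ with all of them, and the low-degree test applied to it gives (C.7).

**Construction.** Take $\gamma=\theta^2$, and put
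$$L_0=\frac{4}{\theta\gamma_1},\qquad\theta'=\frac{\theta^2}{2L_0},\qquad\eta=\frac{\theta\theta'}k,\qquad R=\Big\lceil\frac1{\eta\theta\theta'}\Big\rceil.$$
Identify the bits of the variables with points of $\{0,1\}^m$, where $m=O(\log S)$. Read a field element as the bit 0 if it is zero and as 1 otherwise. Every polynomial on $\mathbb F^m$ then defines an assignment.

The number of tests is a power of two, so we may identify the tests with a finite field. Evaluating a uniform affine function on that field at $R$ fixed points gives pairwise independent uniform tests $t_1,\dots,t_R$. Let $q_i$ be the variable of $Q$ in $t_i$. Together these tests read $b=Rk\log_2|\Gamma|$ bits. Let $\chi:\mathbb F\to\mathbb F^m$ be the curve of degree less than $b$ that passes through the corresponding points at $b$ fixed arguments.

A view consists of the affine function and two vectors $a_1,a_2\in\mathbb F^m$. It defines the map
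$$\phi(u_0,u_1,u_2)=\chi(u_0)+u_1a_1+u_2a_2.$$
A label is a polynomial $\psi(u_0,u_1,u_2)$ of total degree at most $mb$ and of degree at most $m$ in $(u_1,u_2)$. The values of $\psi(\cdot,0,0)$ at the fixed arguments must pass all $R$ tests.

A port is a pair $(i,u)\in[R]\times\mathbb F^3$ with $(u_1,u_2)\ne0$. Its address is $(q_i,\phi(u))$, with query $q_i$. The key consists of $\psi(u)$ and the symbol that the label gives to the first occurrence of $q_i$ in $t_i$. That symbol is the value of the key.

For completeness, use the labels $P\circ\phi$, where $P$ is the multilinear extension of an assignment from (T1).

Below, an error is *negligible* if it is at most $\operatorname{poly}(m,b,L_0)/|\mathbb F|$. Choose a prime field of size $\operatorname{polylog}S$ that is large enough for (C.7) and makes the negligible errors sum to at most $\theta$. The claimed size bounds follow.

**Step 1: A list for each query.** At an address $(q,x)$, at most $1/\theta$ field elements occur as the first component of the key with probability at least $\theta$. List them as $F_{q,l}(x)$ for $l\le1/\theta$, filling unused entries arbitrarily. The keys agree on an unlisted element with probability at most $\theta$. Put $\mathcal P_q=\bigcup_l\mathcal P(F_{q,l})$, so that $|\mathcal P_q|\le L_0$.

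Condition on the query of the first port being $q$. We can draw $(u_1,u_2)$ by choosing a uniform affine line of $\mathbb F^2$ that misses the origin, and then a uniform point on it. For fixed $u_0$, the image of this line under $\phi$ is a uniform line of $\mathbb F^m$, apart from a negligible chance of being a point. The label restricts to a polynomial of degree at most $m$ on this line. Given the line and that polynomial, the point is uniform on the line.

We may therefore apply (C.7), averaged over tables, to each $F_{q,l}$. Apart from a further error $\theta$ and a negligible error, agreement of the keys implies $\psi(u)=P(\phi(u))$ for some $P\in\mathcal P_{q_i}$. By the Schwartz–Zippel lemma, it then implies the identity $\psi=P\circ\phi$, apart from another negligible error.

**Step 2: A global list.** Given the tests, $\phi(0,1,0)$ is uniform. Hence distinct members of $\bigcup_i\mathcal P_{q_i}$ have distinct compositions with $\phi$, except with negligible probability. When they do, let $P^*$ be the unique member with $\psi=P^*\circ\phi$, if there is one. It depends only on the view and the label.

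Let $\mathcal P$ consist of the at most $1/\theta'$ polynomials that occur as $P^*$ with probability at least $\theta'$. Let $\xi$ be the unit vector indexed by $P^*$ when $P^*$ exists and is outside $\mathcal P$, and let $\xi=0$ otherwise. By Cauchy–Schwarz and (C.1),
$$\Pr[P^*\in\mathcal P_{q_i}\setminus\mathcal P]=\frac1R\sum_{i=1}^R\mathbb E\big\langle\mathbb E[\xi\mid q_i],\mathbf 1_{\mathcal P_{q_i}}\big\rangle\le\sqrt{L_0(\theta'+1/R)}\le\theta.$$

**Step 3: From polynomials to words.** Let $P\in\mathcal P$. If its assignment fails more than a fraction $\eta$ of the tests, then by Chebyshev's inequality it passes all $R$ sampled tests with probability at most $1/(\eta R)\le\theta\theta'$. Otherwise, (T2) gives a word that differs from the assignment at $q_i$ with probability at most $k\eta=\theta\theta'$. Let $\mathcal L$ consist of these words.

Summing over $\mathcal P$ adds at most $\theta$ to the error. The total error is at most $5\theta\le\delta$, and $|\mathcal L|\le1/\theta'=\delta^{-O(1)}$. □

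## D General Theorem and Proof

We reduce from the truth of a formula $\Phi=\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\varphi$, a PSPACE-complete problem. By adding dummy variables, we may assume that $n$ is large and that $\varphi$ has size at most $n$.

Fix $\beta\ge1$, an integer $T\ge4$ and $0<\delta<1/4$. Put $N=T^2$ and $\vartheta=N/(N-2T-1)$. We shall construct items, states, a budget $K\ge n$, a set $G$ of gadgets and a finite probability space $\Omega$. An item in a given state covers a subset of $G\times\Omega$.

**Theorem D.1.** *The construction below has the following properties.*

*(a) If $\Phi$ is true, some policy selects $K$ items and covers $G\times\Omega$ under every realization.*

*(b) If $\Phi$ is false, then for every policy selecting at most $\beta K$ items there are a realization and loads $m(g)\ge0$, of average at most $\beta N$ over $G$, with the following property. In all but a fraction $(T+7)\delta$ of the gadgets $g$, the uncovered part of $\Omega$ has probability at least*
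$$(1-2\delta)\,e^{-\vartheta m(g)/N}.$$

### D.1 Parameters and Hashing

Define the following parameters in order, where $L(\cdot)$ is the list size from Lemma C.1:
$$C=\Big\lceil\frac{\beta N}\delta\Big\rceil,\qquad\delta_0=\frac{\delta}{T^5C^2},\qquad L=L(\delta_0),\qquad\gamma=\frac\delta{T^2L},\qquad E=\Big\lceil\frac{2C}\gamma\Big\rceil,$$
$$p=\Big\lceil\frac{TE}\delta\Big\rceil^{-1},\qquad s=\Big\lceil\frac1p\ln\frac{CT}\delta\Big\rceil,\qquad\ell=\Big\lceil\frac{2s}\gamma\Big\rceil,\qquad\rho=\frac\gamma{\ell L}.$$
Note that $\ell\ge E$. Let $M$ be the least power of two with $M\ge n/\gamma$.

Let $\kappa$ be the least integer with $(3/4)^\kappa\le\rho$, and put $\Sigma=\{0,1\}^\kappa$. To hash strings of bounded length, pad them injectively to a common length, encode them with a binary linear code of relative distance at least $1/4$, and read a $\kappa$-tuple of coordinates. A Reed–Solomon code concatenated with a Hadamard code has this distance, and its length is polynomial and a power of two.

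Distinct strings collide under at most a fraction $\rho$ of these hash functions. A string can be recovered from all its hashes by linear algebra. Let $Z$ be this family for strings of length less than $2n$.

### D.2 The Debate

A *position* is a bit string of even length at most $2n$, read as values for the first variables of $\Phi$. It is *true* or *false* according to the truth of the remaining formula. A *challenge* is a position of length less than $2n$ followed by one more bit.

A *transcript* $\tau$ is a sequence of at most $TM$ rounds. Round $b$ consists of a table $(A_{b,z})_{z\in Z}$ of subsets of $\Sigma$ and a list of $\ell$ reply bits. Write $\tau_{<b}$ for the first $b-1$ rounds.

A transcript builds a set of positions, starting with the empty position. A challenge $\mu$ is *heard* in round $b$ if it extends a position already in the set by one bit and
$$z(\mu)\in A_{b,z}\quad\text{and}\quad|A_{b,z}|<s\tag{D.1}$$
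holds for at least a fraction $\gamma$ of all $z\in Z$. By Lemma B.1, fewer than $\ell$ challenges are heard in a round. The $i$th of them in lexicographic order is extended by the $i$th reply bit, and the resulting position is added to the set.

A transcript is *valid* if every position of length $2n$ in its set satisfies $\varphi$. Validity can be checked in polynomial time and passes to prefixes. A transcript whose tables contain only empty sets is valid.

**Lemma D.1.** *If $\Phi$ is true, replies can be chosen round by round so that the transcript stays valid for any tables. If $\Phi$ is false, one can assign a challenge $\mu(\tau)$ to each valid transcript, extending one of its positions, with the following property. In any valid $\tau$, there are at most $n$ rounds $b$ in which $\mu(\tau_{<b})$ is heard.*

*Proof.* If $\Phi$ is true, reply so that all positions remain true.

If $\Phi$ is false, the empty position is false. Take a longest false position of $\tau$. By validity, it has length less than $2n$. Let $\mu(\tau)$ extend it by a bit after which both replies give false positions. Whenever $\mu(\tau_{<b})$ is heard in round $b$, the length of a longest false position increases by two. □

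### D.3 Blocks and Gadgets

Let $Z'$ be a second hash family of the above kind, for transcripts. Divide the *blocks* $1,\dots,TM$ into $T$ consecutive *phases* of $M$ blocks each.

Consider a block $b$ in phase $j$. A query for $b$ is a tuple $q=(b_1,\dots,b_T,z,\zeta)$, where $b_i$ lies in phase $i$, $b_j=b$, $z\in Z$ and $\zeta\in Z'$. For every block, we identify its queries with the same set $Q=[M]^{T-1}\times Z\times Z'$.

Encode a valid transcript $\tau$ with $b-1$ rounds by the word
$$w_b(\tau)(q)=(c_1,\dots,c_j;\,A_1,\dots,A_{j-1}),\qquad c_i=\zeta(\tau_{<b_i}),\quad A_i=A_{b_i,z}.$$
Pad this symbol to an element of $\Gamma=\Sigma^T\times(2^\Sigma)^T$. Since $c_j=\zeta(\tau)$, these words form a nonempty set $\mathcal W_b$ of relative distance at least $1-\rho\ge1/2$. We can recognize it in time polynomial in the word length by recovering $\tau$, checking validity and encoding again.

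Apply Lemma C.1 to each $\mathcal W_b$, with error $\delta_0$ and a common circuit size bound. There is no circularity in the parameters, because $L$ does not depend on $\Gamma$.

On the ports of each address, place a regular undirected multigraph whose normalized nontrivial eigenvalues have absolute value at most $\delta_0$. Such graphs can be constructed on any number of vertices with a common degree $\operatorname{poly}(1/\delta_0)$, by taking powers of explicit constant-degree expanders with loops (see [15]).

A *walk* visits $T$ ports along $T-1$ edges of one of these graphs, with parallel edges distinguished. Every query of every block has the same number $J$ of walks. Number them from 1 to $J$.

A *site* is a triple consisting of a block, a view of its decoder and a copy number in $[T]$. We assign the $i$th port of a walk to copy $i$ of its view. A *gadget* is a tuple
$$g=(b_1,\dots,b_T,z,\zeta,\omega),\qquad\omega\in[J].$$
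Its *layer $j$* is walk number $\omega$ of block $b_j$ for the query $(b_1,\dots,b_T,z,\zeta)$. The $i$th site of layer $j$ has *depth* $(j-1)T+i$ in $g$.

Each gadget has $N$ distinct sites and uses one specified port at each. Every site belongs to the same number $D$ of gadgets. Let $K$ be the number of sites, so that
$$KD=N|G|.\tag{D.2}$$
Write $G_b$ for the set of gadgets using block $b$, and write $z_g,\zeta_g$ for the hash functions of $g$.

### D.4 Items, States and Covered Sets

An *answer* is a subset of $\Sigma$. Consider the tree whose nodes are the sequences of at most $N$ pairs (key, answer). Group the entries of a node into consecutive layers of $T$ entries. A node is *legal* if the following conditions hold.

- **(L1)** Entries in the same layer have the same key.
- **(L2)** Suppose an entry in layer $i$ has answer $y$ and key value $(c';A')$, and an entry in a later layer has key value $(c;A)$. Then $c'_i=c_i$, $y\subseteq A_i$ and $|A_i|<s$.

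Mark the nodes of this tree as in Lemma B.2. Independently, mark each pair in $[T]\times\Sigma$ with probability $p$. Let $\Omega$ be the space of markings of positive probability.

An **item** consists of a site $v$, a label of its view, and a node $H_g$ for each gadget $g$ containing $v$. The depth of $H_g$ is one less than the depth of $v$. A **state** is a list of answers $y_g$, one for each of these $D$ gadgets. Thus $\mathcal Y=(2^\Sigma)^D$.

Consider an item of block $b$ in phase $j$, together with a state. For each gadget $g$ containing its site, let $a_g$ be the key that its label shows there, with value $(c;A)$. The *node of the item in $g$* is $H_g$ followed by $(a_g,y_g)$. For each such $g$, the item covers the following markings.

- **(R1)** In $g$, if its node is legal, it covers the markings in which that node fires.
- **(R2)** In $g$, for each $i<j$ with $|A_i|\ge s$, it covers the markings in which no pair of $\{i\}\times A_i$ is marked.
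- **(R3)** In every $g'\in G_b$ with $z_{g'}=z_g$, it covers the markings in which some pair of $\{j\}\times y_g$ is marked.

### D.5 Proof of Part (a)

The policy processes the blocks in order. On reaching block $b$, it holds a valid transcript $\tau$ with $b-1$ rounds, and it uses the complete labeling for $w_b(\tau)$. It selects one item at each site of the block, in increasing order of copy number. Each $H_g$ is the actual sequence of keys and answers at the earlier sites of $g$, all of which have been observed.

After the block, the policy lets $A_{b,z}$ be the union of all answers $y_g$ received in this block with $z_g=z$. It appends this table to $\tau$, with replies from Lemma D.1. In total it selects $K$ items.

Fix a gadget $g=(b_1,\dots,b_T,z,\zeta,\omega)$. Suppose first that $|A_{b_i,z}|<s$ for all $i<T$. Then the nodes of its $N$ items are legal and form a root-to-leaf path. One of them fires in every marking, so (R1) covers the gadget.

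Otherwise, $|A_{b_i,z}|\ge s$ for some $i<T$. By (R3), the items of block $b_i$ cover every marking in which some pair of $\{i\}\times A_{b_i,z}$ is marked. By (R2), an item in layer $T$ covers all remaining markings. □

### D.6 Proof of Part (b)

**The adversary.** We choose states while simulating the policy. Each item is selected at most once and every combination of states is allowed, so these choices extend to a realization.

Let $b$ be a block in phase $j$, and let $\tau$ be a valid transcript with $b-1$ rounds. An item of block $b$ *fits $\tau$ at $g$* if its site is in $g$ and its key there has $c_j=\zeta_g(\tau)$. The transcript becomes *exposed* once at least a fraction $\gamma$ of the gadgets in $G_b$ have a selected item that fits it.

When an item of block $b$ is selected, we first update the exposed transcripts, breaking ties in their order arbitrarily. We then answer
$$y_g=\{z_g(\mu(\tau)):\tau\text{ is among the first }E\text{ transcripts exposed in block }b\}.$$
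For each $b$ and $z$, the union of all these answers with $z_g=z$ has at most $E$ elements.

**Loads and lists.** When the policy stops, let $m(g)$ be the number of selected items on the sites of $g$. By (D.2), its average is at most $\beta N$.

For each view, collect the labels used at those of its copies that have at most $C$ selected items. There are at most $TC$ such labels. Give them the uniform distribution, using an arbitrary label if there are none. Decoder soundness gives a list $\mathcal L_b$ of at most $L$ valid transcripts for each block $b$.

All these objects are now fixed. Choose a uniform gadget $g=(b_1,\dots,b_T,z,\zeta,\omega)$, and let $q=(b_1,\dots,b_T,z,\zeta)$. We bound the probabilities of six bad events.

**(B1)** *The load $m(g)$ exceeds $C$.* By Markov's inequality, this has probability at most $\delta$.

**(B2)** *For some $j$, the average load on $G_{b_j}$ exceeds $C$.* The sets $G_b$ within a phase partition $G$ equally, so this has probability at most $T\delta$. If (B2) does not occur, Lemma B.1 shows that fewer than $E$ transcripts are ever exposed in each $b_j$. Here the lemma is applied to the functions $g'\mapsto\zeta_{g'}(\tau)$ on $G_{b_j}$ and to the sets of values $c_j$ shown by the selected items of that block.

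**(B3)** *We have $m(g)\le C$, and two selected items at different sites of some layer $j$ show the same key, whose value is not $w_{b_j}(\tau)(q)$ for any $\tau\in\mathcal L_{b_j}$.*

Fix a block and an address. Let $P(a)$ be the probability that a uniform port with this address shows key $a$ under the label distributions. Let $S(a)$ be the fraction of these ports at which some collected label shows $a$. Then $S(a)\le TC\,P(a)$.

By the expander mixing inequality, two specified ports of a uniform walk both belong to this fraction with probability at most
$$S(a)^2+\delta_0S(a)\le(TC)^2P(a)^2+\delta_0TC\,P(a).$$
Sum over keys whose values are not given by the list, and average over addresses. Decoder soundness bounds the result by $(TC)^2\delta_0+TC\delta_0$. If $m(g)\le C$, every label used in $g$ was collected. There are at most $T^3$ choices of a layer and two sites, so (B3) has probability at most $2\delta$.

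**(B4)** *For some $j$ and $\tau\in\mathcal L_{b_j}$, an item fitting $\tau$ at $g$ was answered while $\tau$ was unexposed.* For a fixed $\tau$, this concerns less than a fraction $\gamma$ of $G_{b_j}$, by the definition of exposure. The probability is at most $TL\gamma\le\delta$.

**(B5)** *For some $i<j$, $\tau'\in\mathcal L_{b_i}$ and $\tau\in\mathcal L_{b_j}$, we have $\tau'\ne\tau_{<b_i}$ but $\zeta(\tau')=\zeta(\tau_{<b_i})$.* Since $\zeta$ is independent of the blocks, the probability is at most $T^2L^2\rho\le\delta$.

**(B6)** *For some $i<j$ and $\tau\in\mathcal L_{b_j}$, condition (D.1) holds for the challenge $\mu(\tau_{<b_i})$, the hash $z$ and round $b_i$ of $\tau$.* Fix $b_j$ and $\tau$. By Lemma D.1, this challenge is heard in round $b_i$ for at most $n$ of the $M$ choices of $b_i$. For every other choice, (D.1) holds for less than a fraction $\gamma$ of the hashes. The probability is at most $T^2L(n/M+\gamma)\le2\delta$.

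The six probabilities sum to at most $(T+7)\delta$. Call $g$ *good* if none of these events occurs.

**Lemma D.2.** *In a good gadget, the legal nodes of the selected items contain no chain of $2T$ nodes.*

*Proof.* A chain has at most $T$ nodes in each of the $T$ layers. A chain of $2T$ nodes therefore has at least two nodes in each of two layers $i<j$. Within either layer, the two nodes come from different sites, and their last keys are equal by (L1).

Since (B1) and (B3) do not occur, these keys have values $w_{b_i}(\tau')(q)$ and $w_{b_j}(\tau)(q)$ for some $\tau'\in\mathcal L_{b_i}$ and $\tau\in\mathcal L_{b_j}$. By (L2), $\zeta(\tau')=\zeta(\tau_{<b_i})$. Since (B5) does not occur, $\tau'=\tau_{<b_i}$.

An item of the chain in layer $i$ fits $\tau'$ at $g$. Since (B2) and (B4) do not occur, its answer contains $z(\mu(\tau'))$. By (L2), this answer is contained in the set $A_{b_i,z}$ of $\tau$, and that set has fewer than $s$ elements. This is event (B6), a contradiction. □

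Now fix a good gadget. By Lemmas D.2 and B.2, a marking escapes (R1) with probability at least
$$\Big(1-\frac1{N-2T}\Big)^{m(g)}\ge e^{-\vartheta m(g)/N}.$$
Rule (R2) contributes at most $CT$ events, each of probability at most $(1-p)^s\le\delta/(CT)$. Rule (R3) involves at most $TE$ pairs, including those contributed by items outside $g$, so it covers probability at most $TEp\le\delta$. Both rules depend only on the marks of pairs, which are independent of the marks of nodes. The uncovered probability is therefore at least $(1-2\delta)e^{-\vartheta m(g)/N}$. □

## E Proofs of the Hardness Results

### E.1 Proof of Theorem 1(b)

Choose a rational $\beta'>\beta$ close to $\beta$, then a large $T$ and a small $\delta$, so that
$$1-e^{-\vartheta\beta'}+(T+9)\delta<\alpha.$$
Apply Theorem D.1 with $\beta'$ and the decoders of Lemma C.1(a). The quantities $M,|Z|,|Z'|,K$ and $|G|$ are polynomial in $n$. The number $D$, the number of items per site, the number of states and the size of the tree are all bounded by constants.

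Every mark probability is the reciprocal of an integer. We may thus replace $\Omega$ by a constant-size set with the uniform distribution, repeating markings as needed. Put $U=G\times\Omega$. All the sets $R_{x,y}$ can be listed in polynomial time.

If $\Phi$ is true, then $\mathrm{OPT}(K)=|U|$. Suppose $\Phi$ is false. For large $n$, we have $\lceil\beta K\rceil\le\beta'K$. By Theorem D.1(b) and Jensen's inequality, every policy with this budget has a realization leaving uncovered a fraction at least
$$\mathbb E_g\,e^{-\vartheta m(g)/N}-2\delta-(T+7)\delta\ \ge\ e^{-\vartheta\beta'}-(T+9)\delta\ >\ 1-\alpha.$$
Hence $\mathrm{OPT}(\lceil\beta K\rceil)<\alpha|U|$. □

### E.2 Proof of Theorem 2(b)

We may assume that $\beta$ is an integer. Use the preceding reduction with $\alpha=1$. To make COV finite, replace each point by $\beta K+1$ identical copies, and add for each copy an item that covers only that copy in every state.

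A positive instance still has $\mathrm{COV}\le K$. In a negative instance, the adversary of Section D.6 ignores the new items, and the original items leave some original point uncovered. The new items cannot cover all its copies within the budget. Thus $\mathrm{COV}>\beta K$. □

### E.3 Proof of Theorem 2(c)

Choose constants $\varepsilon'>0$, $T$ and $\delta$ such that
$$(1-\varepsilon)\vartheta(1+\varepsilon')<1,\qquad(T+7)\delta<\frac{\varepsilon'}{1+\varepsilon'}.$$
Apply Theorem D.1 with $\beta=\lceil\log_2n\rceil^2$ and the decoders of Lemma C.1(b).

**Sizes.** The quantities $C,L,E,s,\ell,|\Sigma|,\log|\Gamma|$ and the reciprocals of $\delta_0,\gamma,p,\rho$ are all $\operatorname{polylog}n$. Since $\kappa=O(\log\log n)$, we have $|Z|\le n^{O(\log\log n)}$. Consequently, $|Z'|$ and the circuit sizes are at most $n^{O((\log\log n)^2)}$. Lemma C.1(b) then gives
$$D=\operatorname{polylog}n,\qquad K,|G|\le n^{O((\log\log n)^3)}=e^{o(\beta)}.$$
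Each item, state and tree node has a description of $\operatorname{polylog}n$ bits.

**An uncovered event.** Suppose $\Phi$ is false and the policy selects at most $\beta K$ items. By Markov's inequality, at least a fraction $\varepsilon'/(1+\varepsilon')$ of the gadgets have $m(g)\le(1+\varepsilon')\beta N$. One of these gadgets is good. Its uncovered event has probability at least
$$\tfrac12e^{-\vartheta(1+\varepsilon')\beta}.$$
Let $p_0$ be a rational number between half this bound and the bound itself.

**Shrinking the universe.** The uncovered event of a good gadget is determined by at most $C$ nodes, which specify (R1) and (R2), and by a subset of $[T]\times\Sigma$, which specifies (R3). There are $2^{\operatorname{polylog}n}$ such descriptions. Each event depends on at most $CN+T|\Sigma|$ marks. Its probability, conditioned on any partial marking, can therefore be computed in time $2^{\operatorname{polylog}n}$.

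Let $\mathcal F$ be the family of all events so described that have probability at least $p_0$. This family does not depend on a policy. For any subfamily, a random marking belongs in expectation to at least a fraction $p_0$ of its events. The method of conditional expectations finds a marking in $\Omega$ that does at least as well, in time $2^{\operatorname{polylog}n}$.

Choose such a marking, remove the events containing it, and repeat. We obtain a set $\Omega'\subseteq\Omega$ that meets every event of $\mathcal F$ and satisfies
$$|\Omega'|\le1+\frac{\ln|\mathcal F|}{p_0}\le\exp\big((\vartheta(1+\varepsilon')+o(1))\beta\big).$$

Restrict all covered sets to $G\times\Omega'$, and then add copies and singleton items as in Section E.2. The resulting universe satisfies
$$\ln|U|\le\big(\vartheta(1+\varepsilon')+o(1)\big)\beta,$$
so $(1-\varepsilon)\ln|U|\le\beta$ for large $n$.

If $\Phi$ is true, then $\mathrm{COV}\le K$. If $\Phi$ is false, the uncovered event above meets $\Omega'$, and the singleton items cannot cover all copies of the resulting point. Hence
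$$\mathrm{COV}>\beta K\ge(1-\varepsilon)K\ln|U|.$$
The reduction takes time $2^{\operatorname{polylog}n}$. Since $|U|\ge K\ge n$, it produces at most $2^{\operatorname{polylog}|U|}$ items and states. □
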